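\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{bvn}{Birkhoff--von Neumann theorem}
\newcommand{\qmin}{\underline{q}}
\newcommand{\dom}{\mathcal{P}^{S\geq C}}

\title{Assigning Singles and Couples\\ with Two Independent Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Israeli medical internship lottery, the two members of a couple must be sent to the same hospital. Alon, Bronfman, Hassidim and Romm showed that this makes it NP-hard to decide whether prescribed assignment probabilities can be realized. They also showed that if singles account for at least half of the capacity of every hospital, then the probabilities can be realized in polynomial time up to an $L_1$ error of $2/\qmin$ per intern, where $\qmin$ is the smallest capacity. (Some valid assignment must exist; this is automatic when $\qmin\geq2$.)

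We give a simpler proof of this approximation theorem. The original proof builds a separate lottery for the singles for each placement of the couples. We use one lottery for the couples and one for the singles, drawn independently, and move a single only if a couple has drawn her seat. The error bound then comes from $w(1-w)\leq 1/4$. We also shorten the hardness reduction, and show that the bound $2/\qmin$ is exactly optimal when $\qmin\equiv2\pmod 4$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Israeli medical graduates are placed in internships by lottery. The mechanism adopted in 2014, described in Bronfman's thesis \cite{thesis} and in the joint paper \cite{bahr}, first computes the probability with which each intern should go to each hospital. It then has to draw an assignment with these probabilities. If everyone is single, the Birkhoff--von Neumann theorem does this exactly. If some interns register as couples, an exact lottery need not exist, and one looks for an approximate one.

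The approximation in \cite{thesis} is adaptive. It rounds the couples with the help of dummy interns and a dummy hospital. For each outcome, it finds the hospitals in which the couples exceeded their share, rescales the singles' probabilities there, and decomposes the resulting matrix anew.

This note shows that the singles' lottery need not depend on the couples' outcome. We work with individual seats, and use two observations:
\begin{enumerate}
\item The couples' share of a hospital can be packed so that at most two of its seats are shared between couples and singles.
\item If the couples claim a seat with probability $w$, and the singles independently claim it with probability $1-w$, then both claim it with probability at most $1/4$.
\end{enumerate}
So each hospital sees at most half a collision in expectation, and this is the only estimate the proof needs.

\section{Couples in the assignment problem}\label{sec:couples}

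\subsection{Results}

\begin{enumerate}
\item Deciding whether a target matrix can be realized exactly is NP-complete (Theorem~\ref{th:np}). As in \cite{thesis} we reduce from edge coloring, but with one kind of hospital in place of two.
\item For every $\qmin\equiv2\pmod4$, an error of $2/\qmin$ can be unavoidable, even when singles account for half of every hospital (Theorem~\ref{th:lower}). The example is a variant of the one in \cite{thesis}, which gives $2/(\qmin+2)$ for $\qmin$ divisible by four.
\item If singles account for at least half of every hospital and a valid assignment exists, then error at most $2/\qmin$ is achievable in polynomial time (Theorem~\ref{th:main}). The proof of this theorem is the main point of the note. It does not use the other two.
\end{enumerate}
The three theorems carry the same numbers as their counterparts in \cite{thesis}.

\subsection{Related Work}

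The problem, its hardness and the $2/\qmin$ guarantee are due to Alon, Bronfman, Hassidim and Romm \cite{bahr,thesis}. Our comparisons refer to the text of the thesis; we know of no different proof of the guarantee. We keep three of its ideas: couples receive their exact probabilities, singles bear the loss in proportion to their shares, and displaced singles fill the vacancies arbitrarily. The expected loss of at most half a seat per hospital also appears there. What we remove is the conditioning on the couples' outcome, and with it the case distinction, the rescaled matrices and the nested decompositions. If the couples' lottery has $K$ outcomes, the thesis performs $K+1$ decompositions, while we perform two. Appendix~\ref{app:original} shows that our estimate also covers the original algorithm.

Our tools are standard. Cutting a fractional load into unit slots, of which only the last is fractional, is familiar from the rounding of Shmoys and Tardos \cite{st}. Sampling independently and then repairing conflicts is the method of alterations \cite{as}.

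Budish, Che, Kojima and Milgrom \cite{bckm} extend exact decomposition to richer systems of quotas. Nguyen, Peivandi and Vohra \cite{npv} handle complementarities by letting capacities be slightly exceeded. The thesis remarks that repairing their solution would give a similar approximation result; we do not need their rounding theorem. More recent work on couples includes iterative rounding with relaxed capacities \cite{cmv} and the hardness of finding coalition-stable assignments \cite{hp}. These address different questions from the one considered here.

\subsection{Model and Notation}

We use the model of \cite{thesis}. There are finite sets $S$ of singles, $C$ of couples and $H$ of hospitals, and $I$ denotes the set of all $|S|+2|C|$ interns. A \emph{target matrix} is a rational matrix $M\in[0,1]^{I\times H}$ whose rows sum to $1$, and in which the two members of a couple $c$ have the same row, written $(M_{c,h})_{h\in H}$. The column sums $q_h$ are positive integers, called \emph{capacities}, and $\qmin=\min_h q_h$. Put
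\[
\sigma_h=\sum_{s\in S}M_{s,h},\qquad \gamma_h=\sum_{c\in C}M_{c,h},
\qquad\text{so that}\qquad \sigma_h+2\gamma_h=q_h .
\]
The domain $\dom$ consists of the problems with $\sigma_h\geq q_h/2$ for every $h$.

An \emph{assignment} sends each intern to one hospital, keeps every couple together, and sends exactly $q_h$ interns to each $h$. A \emph{lottery} is a probability distribution over assignments, given as a weighted list. If it sends $i$ to $h$ with probability $N_{i,h}$, its \emph{error} is
\[
\max_{i\in I}\ \sum_{h\in H}|M_{i,h}-N_{i,h}| .
\]
The matrix $M$ is \emph{decomposable} if some lottery has error $0$.

Two conventions are needed for the theorem of \cite{thesis} to hold. First, although approximation is defined there with a strict inequality, the argument there gives error \emph{at most} $2/\qmin$, and Theorem~\ref{th:lower} shows that the strict version is false. Second, an assignment must exist, and on $\dom$ this can fail when $\qmin=1$. For example, take two singles, one couple and four hospitals, with all entries of $M$ equal to $1/4$.

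The upper bound uses one outside result \cite{birkhoff,vn}; see \cite{lp} for the constructive proof.

\begin{bvn}
Let $A$ be a nonnegative rational matrix with $n$ columns, whose row sums equal $1$ and whose column sums are at most $1$. In polynomial time one can list a distribution over injections $\alpha$ from the rows to the columns such that $\Pr[\alpha(i)=j]=A_{i,j}$ for all $i,j$.
\end{bvn}

The theorem is usually stated for square matrices. If there are $r<n$ rows, append $n-r$ identical rows that raise every column sum to $1$, and apply the square case.

\subsection{NP-hardness result}

\begin{theorem}\label{th:np}
Deciding whether a target matrix is decomposable is NP-complete, even if all capacities are $2$ and all entries are $0$ or $1/3$.
\end{theorem}

\begin{proof}
By Carath\'eodory's theorem, a decomposable matrix is a convex combination of at most $|I||H|+1$ assignments. Such a list can be verified by linear programming, so the problem is in NP.

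Holyer \cite{holyer} proved that it is NP-complete to decide whether a cubic graph has a proper edge coloring with three colors. Given a cubic graph, create a hospital $(e,j)$ for each edge $e$ and each color $j\in\mathbb{Z}_3$, and create the following interns:
\begin{itemize}
\item for each edge $e$, two couples, each uniformly distributed over the three hospitals $(e,j)$, $j\in\mathbb{Z}_3$;
\item for each vertex $v$ and color $j$, a single $(v,j)$, uniformly distributed over the three hospitals $(e,j)$ with $v\in e$.
\end{itemize}
Every capacity is $4/3+2/3=2$.

Suppose that $M$ is decomposable, and take an assignment of positive weight in a decomposition. It uses only positive entries of $M$. The two couples of an edge $e=uv$ fill two of its hospitals, so the third, say $(e,j)$, holds the singles $(u,j)$ and $(v,j)$. Give $e$ the color $j$. This coloring is proper, because each single is in only one hospital.

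Conversely, let $\chi$ be a proper coloring. For each edge $e=uv$, put $(u,\chi(e))$ and $(v,\chi(e))$ in $(e,\chi(e))$, the first couple of $e$ in $(e,\chi(e)+1)$, and the second in $(e,\chi(e)+2)$. Every vertex sees every color exactly once, so this is an assignment. Over the three assignments obtained from $\chi$, $\chi+1$ and $\chi+2$, each intern visits each of her three hospitals once. Their average is therefore $M$.
\end{proof}

\subsection{Approximation}

\subsubsection{Lower bound}

\begin{theorem}\label{th:lower}
For every odd $k\geq1$ there is a problem in $\dom$ with $\qmin=2k$ for which every lottery has error at least $2/\qmin$.
\end{theorem}

\begin{proof}
Take two hospitals. Each has $k$ singles of its own, who should go there with probability $1$. Add $k$ couples, each with probability $1/2$ for either hospital. Then $\sigma_h=k$ and $q_h=2k$ in both hospitals.

In any assignment, one hospital receives at least $(k+1)/2$ couples, and so must send away one of its own singles. Hence in any lottery, one of the $2k$ singles is sent away with probability at least $1/(2k)$. The $L_1$ error of her row is twice that probability.
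\end{proof}

\subsubsection{Algorithm for the upper bound}

Consider a problem in $\dom$ with $\qmin\geq2$. View hospital $h$ as a set $T_h$ of $q_h$ seats. Since $\sigma_h\geq1$, we have $\gamma_h\leq(q_h-1)/2\leq\lfloor q_h/2\rfloor$. So we can choose $\lceil\gamma_h\rceil$ disjoint pairs of seats in $T_h$, which we call \emph{benches}. Give these benches weights $w_b\in(0,1]$ that sum to $\gamma_h$ and are all equal to $1$, except possibly the last. A seat $t$ on bench $b$ has weight $w_t=w_b$, and all other seats have weight $0$. At most two seats of $T_h$ have fractional weight, so
\begin{equation}\label{eq:weights}
\sum_{t\in T_h}(1-w_t)=q_h-2\gamma_h=\sigma_h,
\qquad
\sum_{t\in T_h}w_t(1-w_t)\leq 2\cdot\frac14=\frac12 .
\end{equation}

Spread each couple's probability of $h$ over the benches of $h$ in proportion to $w_b$, and each single's over the seats of $h$ in proportion to $1-w_t$:
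\[
A_{c,b}=M_{c,h}\,\frac{w_b}{\gamma_h}\quad(b\subseteq T_h),
\qquad
B_{s,t}=M_{s,h}\,\frac{1-w_t}{\sigma_h}\quad(t\in T_h).
\]
The rows of $A$ and $B$ sum to $1$. Column $b$ of $A$ sums to $w_b$, and column $t$ of $B$ sums to $1-w_t$. The Birkhoff--von Neumann theorem therefore applies to both matrices.

\begin{algorithm}[ht]
\caption{Two independent lotteries}\label{alg:main}
\begin{algorithmic}[1]
\State Draw an injection $\alpha$ from couples to benches with marginals $A$.
\State Independently, draw an injection $\beta$ from singles to seats with marginals $B$.
\State Put each couple $c$ on bench $\alpha(c)$.
\State Put each single $s$ in seat $\beta(s)$, unless a couple occupies it.
\State Put the remaining singles in the empty seats, in any fixed order.
\end{algorithmic}
\end{algorithm}

There are exactly as many seats as interns, so the last step can be carried out and the result is an assignment.

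\begin{theorem}\label{th:main}
For every problem in $\dom$ that has an assignment, and in particular whenever $\qmin\geq2$, a lottery with error at most $2/\qmin$ can be computed in polynomial time.
\end{theorem}

\begin{lemma}\label{le:time}
The lottery defined by Algorithm~\ref{alg:main} can be listed in polynomial time.
\end{lemma}

\begin{proof}
The distributions of $\alpha$ and $\beta$ can be listed in polynomial time. For each pair of outcomes, run steps 3--5 and multiply the two probabilities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
No error exceeds $2$, so if $\qmin=1$ any assignment will do. One is found by placing the couples greedily, at most $\lfloor q_h/2\rfloor$ in hospital $h$, and then the singles.

For $\qmin\geq2$ use Algorithm~\ref{alg:main}. A couple $c$ goes to $h$ with probability $\sum_{b\subseteq T_h}A_{c,b}=M_{c,h}$, so the couples' rows are exact. Since $\alpha$ is injective, a bench is occupied with probability equal to its column sum in $A$. Thus a couple occupies seat $t$ with probability $w_t$, independently of $\beta$. A single $s$ draws a seat in $h$ with probability $M_{s,h}$, and keeps it unless a couple occupies it. By \eqref{eq:weights},
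\begin{equation}\label{eq:loss}
M_{s,h}-N_{s,h}\ \leq\ \sum_{t\in T_h}B_{s,t}\,w_t
\ =\ \frac{M_{s,h}}{\sigma_h}\sum_{t\in T_h}w_t(1-w_t)
\ \leq\ \frac{M_{s,h}}{2\sigma_h}.
\end{equation}
Row $s$ sums to $1$ in both $M$ and $N$, and $\sigma_h\geq\qmin/2$. Hence
\begin{equation}\label{eq:error}
\sum_h|M_{s,h}-N_{s,h}|
=2\sum_h\max\{M_{s,h}-N_{s,h},\,0\}
\leq\sum_h\frac{M_{s,h}}{\sigma_h}
\leq\frac2{\qmin}.
\end{equation}
Lemma~\ref{le:time} gives the running time.
\end{proof}

\section{Extensions}\label{sec:extensions}

\subsection{A smaller share of singles}

Until the last inequality of \eqref{eq:error}, the analysis of Algorithm~\ref{alg:main} used only that $\sigma_h\geq1$ for every $h$. Under this assumption alone, the error is at most $1/\min_h\sigma_h$. A refinement in terms of $\min_h\sigma_h$ is also pointed out in \cite[Section~7.1]{thesis}.

\subsection{Larger groups of equal size}

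Replace the couples by groups that all have the same size $g\geq2$, so that $\sigma_h+g\gamma_h=q_h$. Assume that $\sigma_h\geq g-1$ for every $h$. Then $\gamma_h\leq(q_h-g+1)/g\leq\lfloor q_h/g\rfloor$, so there is room for $\lceil\gamma_h\rceil$ benches of $g$ seats each. The bound $1/2$ in \eqref{eq:weights} becomes $g/4$, and the rest of the argument is unchanged. The groups receive their exact probabilities, and the error is at most $g/(2\min_h\sigma_h)$.

\section{Conclusion}

Once the couples' share of each hospital is packed into benches, couples and singles compete for at most one bench per hospital. They can then be drawn independently, and on $\dom$ a count of the collisions gives the $2/\qmin$ guarantee.

\subsection{Open questions}
\begin{enumerate}
\item What is the exact worst-case error on $\dom$ for $\qmin\geq3$ with $\qmin\not\equiv2\pmod4$?
\item The thesis asks what happens if the members of a couple need only be placed in the same city. Can independent lotteries handle that case too?
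\end{enumerate}

\appendix

\section{The guarantee for the original algorithm}\label{app:original}

Theorem~3 of \cite{thesis} is phrased as a guarantee for one particular algorithm. We check that \eqref{eq:loss} holds for that algorithm too, on $\dom$ with $\qmin\geq2$. Nothing above depends on this appendix.

The original algorithm first places the couples with their exact probabilities, in such a way that the number $X_h$ of couples in $h$ is $\lfloor\gamma_h\rfloor$ or $\lceil\gamma_h\rceil$. Given this placement, it sends a single $s$ to $h$ with probability
\begin{equation}\label{eq:original}
\frac{M_{s,h}}{\sigma_h}\,\min\{\sigma_h,\ q_h-2X_h\},
\end{equation}
and afterwards puts the unplaced singles in the vacancies.

Seat the couples of $h$ on its first $X_h$ benches, and let $F_h$ be the set of seats left free. Since $X_h$ has mean $\gamma_h$, seat $t$ is occupied with probability $w_t$. If $X_h=\lfloor\gamma_h\rfloor$, every occupied seat has weight $1$, so
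\[
\sum_{t\in F_h}(1-w_t)=\sigma_h\leq q_h-2X_h .
\]
If $X_h=\lceil\gamma_h\rceil$, every free seat has weight $0$, so the same sum equals $q_h-2X_h\leq\sigma_h$. In both cases \eqref{eq:original} equals $\sum_{t\in F_h}B_{s,t}$, whose expectation is $M_{s,h}-\sum_{t\in T_h}B_{s,t}w_t$. This gives \eqref{eq:loss}, and hence \eqref{eq:error}.

In other words, each of the rescaled matrices of \cite{thesis} arises from the one matrix $B$ by deleting the occupied seats and summing within hospitals. This is why one decomposition of $B$ can replace all of them.

\end{document}
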